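\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\,\mathrm{d}}
\newcommand{\Df}{\mathrm{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}

\title{Forcing Infinite-Dimensional Diffusions:\\ A Short Proof via One Shift of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Pieper-Sethmacher and Paulin that Doob's $h$-transform forces a Hilbert space valued diffusion to a prescribed terminal law by adding the drift $BB^*\Df_x\log h$.
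The existing proof rests on an It\^o formula for mild solutions, which is obtained by approximating both the equation and the function $h$.
We instead shift the noise on one short time interval and compute the response of $h(t,X_t)$ in two ways.
The argument uses only textbook stochastic calculus and involves no generator and no moment bounds on the solution.
It also shows that the growth condition in the original theorem can be omitted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A generative diffusion transports a simple initial law to a data distribution $\mu$. For function valued data, \citet{PP26} construct such a transport without time reversal. They reweight the law of a reference process $X$, the mild solution to a stochastic differential equation (SDE) on a Hilbert space $H$, by a martingale $h(t,X_t)$. Their main result, Theorem~3.3, says that the reweighted process has law $\mu$ at time $T$ and solves the reference equation with an additional steering term. Their training objective, sampler and error bounds all build on this theorem.

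The difficulty lies in identifying the steering term, which amounts to proving
\begin{align}
\label{eq:goal}
\mathrm{d}h(t,X_t)=\langle B^*(t)\Df_x h(t,X_t),\mathrm{d}W_t\rangle ,
\end{align}
where $B$ is the diffusion coefficient and $W$ the driving noise. For strong solutions and $h$ of class $C^{1,2}$, this follows from It\^o's formula \citep{Baker24}. In the theorem at hand, however, $X$ need not be a semimartingale, and $h$ has one derivative in space and none in time. We give a direct proof of \eqref{eq:goal} at this level of generality.

\subsection{Challenges and Approach}
\label{subsec:approach}

\citet{PP26} take \eqref{eq:goal} from \citet[Lemma~3.3]{PMV25}, whose proof has three layers. The generator of $(t,X_t)$ is first set up in the sense of bounded pointwise convergence, on a space of functions of polynomial growth. The formula is then proved for exponential test functions, by replacing the unbounded drift operator with its Yosida approximations. Finally, a core theorem is used to approximate $h$, its gradient and its image under the generator simultaneously.

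A natural shortcut would be a Taylor expansion of $h(t,X_t)-h(t-\delta,X_{t-\delta})$. This meets two obstacles. Nothing is assumed about the dependence of $h$ on time. Moreover, the increments of a mild solution can be far larger than $\sqrt\delta$, the scale at which a stochastic integrand is visible. For the stochastic heat equation they are of order $\delta^{1/4}$.

Both obstacles disappear if one compares \emph{two solutions at the same time}. Being a martingale, $M_t=h(t,X_t)$ satisfies $\mathrm{d}M_t=\langle\phi_t,\mathrm{d}W_t\rangle$ for some unknown $\phi$. Add to $W$ the drift $\delta^{-1/2}v$ during $[t-\delta,t]$, where $|v|\le1$, and mark the shifted quantities by a prime. The noise is additive, so the rough parts of $X'$ and $X$ cancel. Up to errors $o(\sqrt\delta)$,
\begin{align*}
X'_t-X_t\approx\sqrt\delta\,B(t)v,\qquad M'_t-M_t\approx\sqrt\delta\,\langle\phi_t,v\rangle .
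\end{align*}
The definition of the derivative of $h(t,\cdot)$ at the point $X_t$ now gives $\phi_t=B^*(t)\Df_xh(t,X_t)$. The scaling $\delta^{-1/2}$ keeps the Cameron-Martin norm of the shift bounded. Errors that are small in probability therefore remain small after the shift, and no integrability of $\Df_xh$ is needed.

\subsection{Contribution}

We prove Theorem~3.3 of \citet{PP26} with time-dependent unbounded drift operators, a Lipschitz non-linearity and an arbitrary initial law. The three layers above are replaced by one elementary statement, Lemma~\ref{lem:shift}. The changed measure is given by an explicit density, which makes the extension theorem and the disintegration into bridges of the original proof unnecessary. No growth condition on $\Df_xh$ is used.

The explicit density and the passage from martingale representation to Girsanov's theorem are classical \citep{Jamison75,Follmer85,Baudoin02}. So are the ideas of shifting the noise \citep{Bismut81} and of differentiating an It\^o integral in probability \citep{Isaacson69}. Our contribution is the combination of the last two in Lemma~\ref{lem:shift}. Earlier work is discussed in Appendix~\ref{app:related}, and the complete proof is in Appendix~\ref{app:proofs}.

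\section{Setup}
\label{sec:setup}

We work in the setting of \citet{PP26}. The target $\mu$ is a Borel probability measure on a separable Hilbert space $H$.

\begin{assumption}
\label{ass:reference}
The target satisfies $\mu\ll\nu$ for a Gaussian measure $\nu=\calN(0,C)$ on $H$.
\end{assumption}

Let $(\Omega,\calF,(\calF_t)_t,\P)$ be a stochastic basis with the usual conditions. It carries a cylindrical Wiener process $W$ on $H$, which we identify with its sequence of coordinates in an orthonormal basis $(e_j)_j$, and an $\calF_0$-measurable variable $X_0$ with arbitrary law $\mu_0$. The reference equation is
\begin{align}
\label{eq:dX}
\mathrm{d}X_t=[A(t)X_t+F(t,X_t)]\df t+B(t)\df W_t,\qquad t\in[0,T].
\end{align}
Here the operators $A(t)$ generate a strongly continuous evolution family $U(t,r)$, so that $K=\sup_{r\le t\le T}\|U(t,r)\|$ is finite. The map $F$ is Lipschitz with constant $L$, and $B$ is a strongly measurable family of bounded operators. As in the original work, \eqref{eq:dX} is taken to be well posed in the mild sense:
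\begin{align}
\label{eq:Xt}
X_t=U(t,0)X_0+\int_0^tU(t,r)F(r,X_r)\df r+\int_0^tU(t,r)B(r)\df W_r .
\end{align}
In particular, the last integrand is square integrable in Hilbert-Schmidt norm. The solution is obtained from $X_0$ and the stochastic convolution by Picard iteration. It is thus a measurable, non-anticipating function of $(X_0,W)$, and it is Markov with respect to $(\calF_t)_t$; see \citet{DZ14} for background.

We write $\calG_t\subset\calF_t$ for the $\sigma$-algebra generated by $X_0$, $(W_r)_{r\le t}$ and the null sets, and we put $\calF_{T-}=\sigma(\bigcup_{t<T}\calF_t)$. A subscript $t$ on a measure on $\Omega$ denotes restriction to $\calF_t$.

\section{Forcing via Doob's $h$-transform}
\label{sec:forcing}

This section states the theorem and the lemma on which it rests. The function $h$ is specified as follows.

\begin{assumption}
\label{ass:densities}
The transition kernels of \eqref{eq:dX} have jointly measurable $\nu$-densities $p(r,x;t,y)$, $r<t$. With $p_T$ the $\nu$-density of $X_T$, the function
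\begin{align}
\label{eq:def-h}
h(t,x)=\int_H\frac{p(t,x;T,y)}{p_T(y)}\df\mu(y),\qquad t<T,
\end{align}
is well defined, that is, $p_T>0$ $\mu$-a.e.\ and the integral is finite. For each $t<T$, the map $h(t,\cdot)$ is Fr\'echet differentiable.
\end{assumption}

\begin{remark}
This is Assumption~3.1 of \citet{PP26} without the requirement that $\Df_xh$ grow at most polynomially.
\end{remark}

The steering function is $s=\Df_x\log h=\Df_xh/h$, with $s=0$ at any point where $h$ vanishes. It is jointly measurable, since the coordinates of $\Df_xh$ are limits of difference quotients.

\begin{theorem}[{\citealp[Theorem~3.3]{PP26}}]
\label{thm:main}
Let Assumptions~\ref{ass:reference} and~\ref{ass:densities} hold. Then $\calF_T$ carries a probability measure $\P^h$ with the following properties.
\begin{itemize}
\item[(i)] It satisfies $\mathrm{d}\P^h_t=h(t,X_t)\df\P_t$ for all $t<T$. This relation determines $\P^h$ uniquely on $\calF_{T-}$.
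\item[(ii)] Under $\P^h$, the law of $X_T$ is $\mu$ and the law of $X_0$ is $\mathrm{d}\mu_0^h=h(0,\cdot)\df\mu_0$.
\item[(iii)] Under $\P^h$, the process $W^h_t=W_t-\int_0^tB^*(r)s(r,X_r)\df r$ is a cylindrical Wiener process on $[0,T]$, and on this interval $X$ solves, in the mild sense,
\begin{align}
\label{eq:dXh}
\mathrm{d}X_t=[A(t)X_t+F(t,X_t)+(BB^*)(t)s(t,X_t)]\df t+B(t)\df W^h_t .
\end{align}
\end{itemize}
\end{theorem}

\begin{remark}
The original statement prints $h(t,X_T)$ for the density, whereas its proof uses $h(t,X_t)$, as we do. It also asserts uniqueness on $\calF_T$. This is what (i) gives when $\calF_T=\calF_{T-}$, as holds for the filtration generated by $X_0$ and $W$. Such a convention is implicit in the original and cannot be avoided. If an independent coin were first revealed at time $T$, its bias could be changed without affecting any other claim of the theorem.
\end{remark}

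The steering term is identified by the next result.

\begin{lemma}
\label{lem:shift}
Let $M_t=M_0+\int_0^t\langle\phi_r,\mathrm{d}W_r\rangle$, where $\phi$ is $(\calG_t)$-predictable and $\int_0^T|\phi_r|^2\df r<\infty$ a.s. Suppose that, for each $t<T$, we have $M_t=f(t,X_t)$ a.s.\ with a Fr\'echet differentiable function $f(t,\cdot)$. Then, for almost every $t$,
\begin{align*}
\phi_t=B^*(t)\Df_xf(t,X_t)\quad\text{a.s.}
\end{align*}
\end{lemma}

\section{VP-SPDE}
\label{sec:vp-spde}

Omitting the growth condition matters already for the variance preserving model of \citet[Section~5]{PP26},
\begin{align*}
\mathrm{d}X_t=-\tfrac12\beta(t)C^{-\gamma}X_t\df t+\sqrt{\beta(t)C^{1-\gamma}}\df W_t,\qquad X_0\sim\nu,
\end{align*}
where $\beta$ is bounded and positive and $\gamma\in(0,1]$. The measure $\nu$ is invariant, so $p_T=1$. Let $e$ be a unit eigenvector of $C$ with eigenvalue $c>0$, and take $\mu=\calN(ce,C)$. Its $\nu$-density is $\exp(\langle y,e\rangle-c/2)$. Given $X_t=x$, the coordinate $\langle X_T,e\rangle$ is normal with mean $\lambda_t\langle x,e\rangle$ and variance $c(1-\lambda_t^2)$, where $\lambda_t=\exp(-\frac12c^{-\gamma}\int_t^T\beta(r)\df r)$. Hence
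\begin{align*}
h(t,x)=\exp\bigl(\lambda_t\langle x,e\rangle-c\lambda_t^2/2\bigr).
\end{align*}
The gradient grows exponentially, so the polynomial bound asserted in \citet[Proposition~5.1]{PP26} does not hold for every target. Assumption~\ref{ass:densities} is satisfied nonetheless, and Theorem~\ref{thm:main} applies with $s(t,x)=\lambda_te$.

\section{Conclusion}

The steering term of a forced diffusion can be read off from a single short shift of the noise. This requires only that the noise is additive, that $F$ is Lipschitz and that $h(t,\cdot)$ is differentiable. The proof does not use that $\nu$ is Gaussian or that $B(t)$ has dense range. For state-dependent noise, the stochastic convolutions of the two solutions no longer cancel, and we do not treat that case.

\section*{Impact Statement}

This work simplifies the proof of an existing theorem and introduces no new model or data. We expect its effects to be confined to research and teaching.

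\appendix

\section{Related Work}
\label{app:related}

\subsection{Conditioned diffusions}

Prescribing a terminal law through a density that depends only on $X_T$ is a standard construction in the theory of Schr\"odinger bridges and conditioned SDEs \citep{Jamison75,Follmer85,Baudoin02}. Steps one and three of Appendix~\ref{app:proofs} follow it. In Hilbert spaces, \citet{Fuhrman03} studies conditioned processes through optimal control and backward SDEs. \citet{Baker24} derive the $h$-transform from It\^o's formula, and \citet{Baker26} apply their result to guidance. That derivation is short, but it needs a strong solution and $h\in C^{1,2}$, so it does not give Theorem~\ref{thm:main}.

The closest work is that of \citet{PMV25}, which treats mild solutions and includes forcing among its applications. Its Lemma~3.3 is stated for time-independent $A$ and $B$, for $h$ in the domain of the generator, and for a jointly continuous gradient whose polynomial growth is uniform in time. Lemma~\ref{lem:shift} requires none of these conditions.

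\subsection{Identification of martingale integrands}

Formulas of the type \eqref{eq:goal} are central to the theory of backward SDEs. For mild solutions, \citet{FT02} prove them by Malliavin calculus, and \citet{FT05} extend them to locally Lipschitz functions by means of generalised directional gradients. \citet{FR17} obtain a substitute for It\^o's formula for $C^{0,1}$ functions from an infinite-dimensional calculus via regularisation. These theories serve wider purposes, and our proof does not draw on their results.

Three older ideas do enter Lemma~\ref{lem:shift}. Perturbing the noise and controlling the perturbation by a change of measure is the method of \citet{Bismut81}. Recovering an integrand from a short increment of its integral, as a limit in probability, goes back to \citet{Isaacson69}. The view of the integrand as the response to a displacement of the end of the path underlies Dupire's vertical derivative; see \citet{CF13}. The particular choice made here is to shrink the support of the shift while keeping its Cameron-Martin norm of order one. No derivative is then ever taken under an expectation.

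\section{Proofs for Section \ref{sec:forcing}}
\label{app:proofs}

The proof of Theorem~\ref{thm:main} proceeds in three steps.
\begin{itemize}
\item[1.] Define $\P^h$ by its density, and read off (i) and (ii).
\item[2.] Prove Lemma~\ref{lem:shift}, which identifies the integrand of the density process.
\item[3.] Deduce (iii) from Girsanov's theorem.
\end{itemize}

We use the following textbook facts. All integrands in them are $H$-valued, predictable and a.s.\ square integrable on $[0,T]$. For deterministic $k\in L^2(0,T;H)$, put $\calE_t(k)=\exp(\int_0^t\langle k,\mathrm{d}W\rangle-\frac12\int_0^t|k|^2\df r)$, so that $\E[\calE_T(k)^2]=\exp(\|k\|_{L^2}^2)$.

\begin{itemize}
\item[(F1)] \emph{Continuity of the It\^o integral} \citep[Proposition~17.6]{Kallenberg02}. One has $\int_0^T|\psi^n|^2\df r\to0$ in probability if and only if $\sup_t|\int_0^t\langle\psi^n,\mathrm{d}W\rangle|\to0$ in probability.

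\item[(F2)] \emph{Girsanov's theorem} \citep[Section~VIII.1 and Theorem~IV.3.6, applied to the coordinates of $W$]{RY99}. Let $M_t=M_0+\int_0^t\langle\phi,\mathrm{d}W\rangle$ be a non-negative martingale on $[0,T]$ with mean one, and let $\mathrm{d}\Q=M_T\df\P$. Then $\min_{t\le T}M_t>0$ $\Q$-a.s., and $W-\int_0^\cdot\phi_r/M_r\df r$ is a cylindrical Wiener process under $\Q$. A special case is the \emph{Cameron-Martin formula}: for measurable $G\ge0$,
\[
\E\Bigl[G\Bigl(X_0,W+\int_0^\cdot k\df r\Bigr)\Bigr]=\E[G(X_0,W)\,\calE_T(k)].
\]

\item[(F3)] \emph{Martingale representation} \citep[Section~V.3]{RY99}. For every $Z\in L^1(\calG_T)$ there is a $(\calG_t)$-predictable integrand $\phi$ with $\E[Z\mid\calG_t]=\E[Z\mid\calG_0]+\int_0^t\langle\phi,\mathrm{d}W\rangle$ for $t\le T$.\footnote{The usual proof covers cylindrical noise and random $X_0$. The products $\xi\calE_T(k)$, with $\xi$ a bounded function of $X_0$, span a dense subspace of $L^2(\calG_T)$, by \citet[Lemma~1.1.2]{Nualart06} and the independence of $X_0$ and $W$. Each is represented by $\phi_t=\xi\calE_t(k)k(t)$, so the It\^o isometry gives the claim on $L^2$. For $Z\in L^1$, the martingales of the truncations of $Z$ converge uniformly in probability, by Doob's inequality. By (F1), their integrands are Cauchy in probability in $L^2(0,T;H)$, and the limit represents $Z$.}
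\end{itemize}

The first step needs only the Markov property.

\begin{proof}[Proof of Theorem~\ref{thm:main} (i) and (ii)]
Let $g=p_T^{-1}\,\mathrm{d}\mu/\mathrm{d}\nu$ on $\{p_T>0\}$ and $g=0$ elsewhere. Define
\begin{align*}
Z=g(X_T),\qquad \mathrm{d}\P^h=Z\df\P .
\end{align*}
Since $p_T>0$ $\mu$-a.e., every Borel set $\Gamma$ satisfies $\P^h(X_T\in\Gamma)=\int_\Gamma g\,p_T\df\nu=\mu(\Gamma)$. In particular, $\P^h$ is a probability measure. By the Markov property,
\begin{align}
\label{eq:density}
\E[Z\mid\calF_t]=\int_Hp(t,X_t;T,y)\,g(y)\df\nu(y)=h(t,X_t),\qquad t<T .
\end{align}
This is the relation in (i), and at $t=0$ it gives the law of $X_0$. Uniqueness holds because $\bigcup_{t<T}\calF_t$ is an algebra that generates $\calF_{T-}$.
\end{proof}

The second step carries out the comparison described in Section~\ref{subsec:approach}.

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Fix a basis vector $e_j$ and put $v(r)=e_j/(1+|B(r)e_j|)$, so that $|v|\le1$ and $|Bv|\le1$. Apply Lebesgue's differentiation theorem to $v$, to $Bv$ and, path by path, to $\phi$ and $|\phi|^2$. By Fubini's theorem, almost every $t\in(0,T)$ is a Lebesgue point of $v$ and $Bv$ at which
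\begin{align}
\label{eq:lebesgue}
\lim_{\delta\downarrow0}\frac1\delta\int_{t-2\delta}^t|\phi_r-\phi_t|^2\df r=0\quad\text{a.s.}
\end{align}
Fix such a $t$. All limits below are taken along a sequence $\delta\downarrow0$ with $2\delta<t$.

\smallskip
\emph{The shift.} Let $k=\delta^{-1/2}\,v\,\mathbf 1_{[t-\delta,t]}$, so that $\|k\|_{L^2}\le1$. For a random variable $Y=G(X_0,W)$, write $Y'=G(X_0,W+\int_0^\cdot k\df r)$. The Cameron-Martin formula and the Cauchy-Schwarz inequality give
\begin{align}
\label{eq:small}
\P(|Y'|>\varepsilon)=\E\bigl[\mathbf 1_{\{|Y|>\varepsilon\}}\calE_T(k)\bigr]\le2\,\P(|Y|>\varepsilon)^{1/2},\qquad\varepsilon\ge0,
\end{align}
for every $\delta$. The shift therefore respects almost sure identities and limits in probability. It leaves $\calG_{t-\delta}$-measurable variables unchanged. To a stochastic integral $\int\Psi\df W$ with deterministic or $\calG_{t-\delta}$-measurable integrand it adds $\int\Psi k\df r$. This is clear for finite-rank step integrands and follows in general by taking limits.

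\smallskip
\emph{Response of $f(t,X_t)$.} Shift \eqref{eq:Xt} and subtract the unshifted equation. The stochastic integrals cancel, and $X'=X$ up to time $t-\delta$. For $r\in[t-\delta,t]$ this leaves
\begin{align*}
X'_r-X_r=\int_{t-\delta}^rU(r,u)\bigl[F(u,X'_u)-F(u,X_u)+\delta^{-1/2}B(u)v(u)\bigr]\df u .
\end{align*}
Gr\"onwall's lemma gives $|X'_r-X_r|\le K\exp(KLT)\sqrt\delta$. The terms containing $F$ thus contribute $O(\delta^{3/2})$, and
\begin{align*}
\frac{X'_t-X_t}{\sqrt\delta}=\frac1\delta\int_{t-\delta}^tU(t,u)B(u)v(u)\df u+O(\delta)\longrightarrow B(t)v(t)\quad\text{a.s.},
\end{align*}
because $t$ is a Lebesgue point of $Bv$ and $U$ is bounded and strongly continuous. Since $M'_t=f(t,X'_t)$ a.s.\ and $f(t,\cdot)$ is differentiable at $X_t$,
\begin{align}
\label{eq:first}
\frac{M'_t-M_t}{\sqrt\delta}\longrightarrow\langle\Df_xf(t,X_t),B(t)v(t)\rangle\quad\text{a.s.}
\end{align}

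\smallskip
\emph{Response of the stochastic integral.} Freeze the integrand at its average over the preceding interval, $a_\delta=\delta^{-1}\int_{t-2\delta}^{t-\delta}\phi_r\df r$, which is $\calG_{t-\delta}$-measurable. Then
\begin{align}
\label{eq:freeze}
M_t=M_{t-\delta}+\int_{t-\delta}^t\langle a_\delta,\mathrm{d}W_r\rangle+\sqrt\delta\,R_\delta,
\qquad R_\delta=\frac1{\sqrt\delta}\int_{t-\delta}^t\langle\phi_r-a_\delta,\mathrm{d}W_r\rangle .
\end{align}
By \eqref{eq:lebesgue}, almost surely $a_\delta\to\phi_t$ and $\delta^{-1}\int_{t-\delta}^t|\phi_r-a_\delta|^2\df r\to0$. Hence $R_\delta\to0$ in probability by (F1). The bound \eqref{eq:small} does not depend on $\delta$, so $R'_\delta\to0$ in probability as well. Shifting \eqref{eq:freeze} changes neither $M_{t-\delta}=f(t-\delta,X_{t-\delta})$ nor $a_\delta$, and therefore
\begin{align}
\label{eq:second}
\frac{M'_t-M_t}{\sqrt\delta}=\Bigl\langle a_\delta,\frac1\delta\int_{t-\delta}^tv(r)\df r\Bigr\rangle+R'_\delta-R_\delta\longrightarrow\langle\phi_t,v(t)\rangle\quad\text{in probability.}
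\end{align}

The limits in \eqref{eq:first} and \eqref{eq:second} agree almost surely. As $v(t)$ is a positive multiple of $e_j$, the $j$-th coordinates of $\phi_t$ and $B^*(t)\Df_xf(t,X_t)$ coincide. There are countably many $j$, so the lemma follows.
\end{proof}

The third step completes the proof.

\begin{proof}[Proof of Theorem~\ref{thm:main} (iii)]
Let $M_t=\E[Z\mid\calF_t]$ for $t\le T$. By \eqref{eq:density} and $M_T=g(X_T)$, this martingale is $(\calG_t)$-adapted, so $M_t=\E[Z\mid\calG_t]$. By (F3), it has the continuous version $M_t=M_0+\int_0^t\langle\phi_r,\mathrm{d}W_r\rangle$. Lemma~\ref{lem:shift} with $f=h$ gives $\phi_t=B^*(t)\Df_xh(t,X_t)$ a.s.\ for almost every $t$.

By (F2), $\min_tM_t>0$ $\P^h$-a.s. The process $\eta=\phi/M$ is thus $\P^h$-a.s.\ square integrable on $[0,T]$, and
\begin{align*}
\eta_t=\frac{B^*(t)\Df_xh(t,X_t)}{h(t,X_t)}=B^*(t)s(t,X_t)\qquad\mathrm{d}t\otimes\P^h\text{-a.e.}
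\end{align*}
Again by (F2), $W^h=W-\int_0^\cdot\eta_r\df r$ is a cylindrical Wiener process on $[0,T]$ under $\P^h$. Finally, for $t\le T$ and $\Psi(r)=U(t,r)B(r)$,
\begin{align*}
\int_0^t\Psi(r)\df W_r=\int_0^t\Psi(r)\df W^h_r+\int_0^t\Psi(r)\eta_r\df r\qquad\P^h\text{-a.s.}
\end{align*}
Indeed, the identity holds for finite-rank step functions, and all three terms converge in $\P^h$-probability when $\Psi$ is approximated by such functions, the first because $\P^h\ll\P$. Inserting it into \eqref{eq:Xt} gives the mild form of \eqref{eq:dXh}.
\end{proof}

\end{document}
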